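**A short proof of first-order convergence for Volterra control problems with Lipschitz data and Lipschitz controls in a compact convex set**

Claude

*Autonomous unpublished manuscript*

Abstract. We give a short proof of a theorem of Belbas on controlled Volterra integral equations: linear interpolation of an optimal control of the Euler discretization with step h yields a control whose cost is within O(h) of the infimum. As in the original proof, the data are Lipschitz, and the controls have a fixed Lipschitz constant and take values in a compact convex set. The argument rests on one scalar integral inequality. Two of the conditions, convexity of the control set and regularity of the forcing term, are tacit in the original. We show that neither can simply be omitted.

## 1. Introduction.

Volterra integral equations model controlled systems whose present state depends on their whole past. We consider the equation

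$$x(t)=x_0(t)+\int_0^t f(t,s,x(s),u(s))\,ds,\qquad 0\le t\le T, \qquad \text{--- (1.1)}$$

with state $x(t)\in\mathbb R^n$ and control $u(t)$ in a nonempty compact set $\mathbf U\subset\mathbb R^m$. Throughout, $x_0$ and $f$ are continuous and $f$ is uniformly Lipschitz in $x$. Each continuous control then determines exactly one continuous solution [L, Chapter 4]. The cost of a control is

$$J(u):=\int_0^T F(t,x(t),u(t))\,dt+F_0(x(T)). \qquad \text{--- (1.2)}$$

For a fixed $L\ge0$, the admissible controls are the $L$-Lipschitz functions from $[0,T]$ to $\mathbf U$. We write $\mathbf U_L$ for this class, and $J^*:=\inf_{u\in\mathbf U_L}J(u)$.

Necessary conditions of Pontryagin type for Volterra systems are given in [V, M]. Belbas [B1] proposed instead to discretize the problem by Euler's method, solve the discrete problem by dynamic programming over control histories, and interpolate the result. The main theorem of that paper [B1, Theorem 4.1] says that the control so obtained has cost $J^*+O(h)$. Other approximation schemes are studied in [B2, ME].

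The proof in [B1], which is the only one we know of, has four preparatory stages:

1. It differentiates (1.1) to bound $\dot x$.
2. It estimates the quadrature errors cell by cell and applies a discrete Gronwall inequality.
3. It compares the continuous and discrete costs with a third, intermediate functional.
4. It proves an interpolation lemma by induction.

We replace the first three stages by one inequality for the error in the whole triple (time, state, control). This error is measured at all times, not only at the nodes, so no bound on $\dot x$ is needed. The majorant in the inequality already contains a bound for the error in the running cost, so no separate quadrature estimate is needed either. The fourth stage reduces to a remark about slopes.

The ingredients are classical. Writing Euler sums as integrals of step functions is a standard device. For controlled ordinary differential equations it is used in [SAF, Section 3] and [AM, Lemmas 3.1 and 3.2], which are the closest arguments to ours. Those papers first bound the state error, and then insert that bound into a second estimate for the cost. Our final comparison of minimizers is the usual one, found also in [B1] and [B2, Theorem 2.3].

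Section 2 describes the discrete problem. Sections 3 and 4 contain the entire proof, for Lipschitz data and convex $\mathbf U$. Section 5 is a supplement on the two conditions that [B1] uses without listing them.

## 2. The discrete problem.

Let $N\ge1$, $h:=T/N$ and $t_i:=ih$. The discrete admissible controls form the set

$$\mathbf D_h:=\{v=(v_0,\dots,v_{N-1})\in\mathbf U^N:\ |v_{i+1}-v_i|\le Lh\ \text{ for } 0\le i\le N-2\}.$$

The state and the cost associated with $v\in\mathbf D_h$ are

$$y_i=x_0(t_i)+h\sum_{j=0}^{i-1}f(t_i,t_j,y_j,v_j),\qquad 0\le i\le N, \qquad \text{--- (2.1)}$$

$$J^h(v):=h\sum_{j=0}^{N-1}F(t_j,y_j,v_j)+F_0(y_N). \qquad \text{--- (2.2)}$$

These are (3.1) and (3.3) of [B1]. The set $\mathbf D_h$ is nonempty and compact. Under the conditions of section 3, $J^h$ is continuous on it, so a minimizer exists. Every $u\in\mathbf U_L$ gives, by sampling, a discrete admissible control

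$$Su:=(u(t_0),\dots,u(t_{N-1}))\in\mathbf D_h .$$

<u>Remark 2.1.</u> The convergence proof does not depend on how a minimizer is found, but we recall why the procedure of [B1] finds one. The state $y_i$ depends only on the history $\beta=(v_0,\dots,v_{i-1})$. Let $V(i,\beta)$ be the minimum of $h\sum_{j=i}^{N-1}F(t_j,y_j,v_j)+F_0(y_N)$ over all $v\in\mathbf D_h$ that begin with $\beta$. Grouping these $v$ by their next entry $\xi$ gives

$$V(i,\beta)=\min_\xi\{hF(t_i,y_i,\xi)+V(i+1,(\beta,\xi))\},\qquad V(N,\beta)=F_0(y_N). \qquad \text{--- (2.3)}$$

These equations determine $V$ backward from $i=N$. Starting from the empty history, choose a minimizing $\xi$ at each stage. Adding the resulting $N$ equalities shows that the chosen sequence has cost $V(0,\varnothing)=\min J^h$. ///

## 3. The discretization error.

We use the Euclidean norm on each of $\mathbb R$, $\mathbb R^n$, $\mathbb R^m$, and the sum of these norms on products. Let $X\subset\mathbb R^n$ contain all values of the solutions of (1.1) and (2.1) for admissible controls. Our conditions, with a constant $K>0$, are the following.

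(H1). For $0\le s\le t\le T$, $x\in X$ and $u\in\mathbf U$, the functions $f$, $F$, $F_0$ are $K$-Lipschitz jointly in their arguments, and $|f|\le K$.

(H2). The function $x_0$ is $K$-Lipschitz.

(H3). The set $\mathbf U$ is convex.

These ask no more than the proof in [B1] does. Conditions (i)–(v) of that paper imply (H1), by the mean value inequality. Its formula (3.6) uses a bound on $\dot x_0$, which implies (H2). Its Lemma 3.1 takes for granted that segments joining points of $\mathbf U$ stay in $\mathbf U$, which is the role of (H3).

We set

$$A:=1+L+2K+KT,\qquad C:=(1+K)Ae^{KT}.$$

<u>Theorem 3.1.</u> Under (H1) and (H2), for every $N$ and every $u\in\mathbf U_L$,

$$|J(u)-J^h(Su)|\le Ch. \qquad \text{--- (3.1)}$$

<u>Proof:</u> Let $x$ and $y$ be the states associated with $u$ and $Su$. For $t\in[0,T]$ and $i=\lfloor t/h\rfloor$, put

$$z(t):=(t,x(t),u(t)),\qquad z^h(t):=(t_i,y_i,u(t_i)),\qquad d(t):=|z(t)-z^h(t)|.$$

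Since $z^h$ is constant on each $[t_j,t_{j+1})$, the Riemann sums in (2.1) and (2.2) equal $\int_0^{t_i}f(t_i,z^h(s))\,ds$ and $\int_0^TF(z^h(s))\,ds$. Subtracting (2.1) from (1.1), we get

$$x(t)-y_i=[x_0(t)-x_0(t_i)]+\int_{t_i}^t f(t,z(s))\,ds+\int_0^{t_i}[f(t,z(s))-f(t_i,z^h(s))]\,ds. \qquad \text{--- (3.2)}$$

The three terms have norms at most $Kh$, $Kh$ and $K\int_0^t(h+d(s))\,ds$. Adding $|t-t_i|\le h$ and $|u(t)-u(t_i)|\le Lh$, we obtain

$$d(t)\le Ah+K\int_0^t d(s)\,ds=:E(t). \qquad \text{--- (3.3)}$$

The function $E$ is continuous, and $E'=Kd\le KE$ between the nodes. Hence $e^{-Kt}E(t)$ is nonincreasing and $E(T)\le Ahe^{KT}$ (this is Gronwall's argument). Therefore

$$|J(u)-J^h(Su)|\le K\int_0^T d(s)\,ds+Kd(T)\le(1+K)E(T)\le Ch.\qquad ///$$

## 4. Near-optimality of the interpolated control.

Let $v^*$ be any minimizer of $J^h$ on $\mathbf D_h$. Let $\tilde u^h$ be the continuous function that equals $v_i^*$ at $t_i$ for $0\le i\le N-1$, is affine between consecutive nodes, and is constant on $[t_{N-1},T]$.

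<u>Theorem 4.1</u> (Belbas). Under (H1)–(H3), the control $\tilde u^h$ is admissible and

$$J^*\le J(\tilde u^h)\le J^*+2Ch. \qquad \text{--- (4.1)}$$

In particular, $J(\tilde u^h)\to J^*$ as $h\to0^+$, with error $O(h)$.

<u>Proof:</u> By convexity, $\tilde u^h$ takes values in $\mathbf U$. It is continuous and piecewise affine with slopes of norm at most $L$, hence $L$-Lipschitz. Thus $\tilde u^h\in\mathbf U_L$, which gives the first inequality. Since $S\tilde u^h=v^*$, theorem 3.1 and the minimality of $v^*$ give, for every $u\in\mathbf U_L$,

$$J(\tilde u^h)\le J^h(v^*)+Ch\le J^h(Su)+Ch\le J(u)+2Ch.$$

Taking the infimum over $u$ gives the second inequality. ///

<u>Remark 4.1.</u> In [B1] the interpolant is left unspecified on the last interval. The choice is immaterial, because the proof applies to every admissible control whose sequence of samples is $v^*$. ///

## 5. Remarks on the two tacit conditions.

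Nothing in this section is needed for theorem 4.1. We show that convergence persists without (H2) and (H3), but that the linear rate can fail if either is omitted.

If $\mathbf U$ is not convex, $\tilde u^h$ may leave $\mathbf U$. To give $J(\tilde u^h)$ a meaning, we assume here that (H1) and the standing assumptions of section 1 hold with the convex hull $\operatorname{co}\mathbf U$ as control set. Both minimization problems are still posed over $\mathbf U$.

<u>Theorem 5.1.</u> In this setting, with $\mathbf U$ compact and $x_0$ merely continuous, $J(\tilde u^h)\to J^*$ as $h\to0^+$.

<u>Proof:</u> Let $\omega$ be the modulus of continuity of $x_0$, and let $\mathbf W$ be the class of $L$-Lipschitz controls with values in $\operatorname{co}\mathbf U$. Condition (H2) was used only for the first term of (3.2). Replacing $Ah$ by $Ah+\omega(h)$ in (3.3), we find

$$|J(u)-J^h(Su)|\le\varepsilon(h):=Ch+(1+K)e^{KT}\omega(h)\quad\text{for all }u\in\mathbf W. \qquad \text{--- (5.1)}$$

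As in theorem 4.1, it follows that $J(\tilde u^h)\le J^*+2\varepsilon(h)$, and $\varepsilon(h)\to0$.

By (5.1), $J$ is a uniform limit of functionals that are continuous on $\mathbf W$ in the supremum norm, so $J$ is continuous too. Take a sequence $h\to0$ along which $J(\tilde u^h)$ tends to its lower limit. By the Arzelà–Ascoli theorem, a subsequence of these $\tilde u^h$ converges uniformly to some $u\in\mathbf W$. Each value of $\tilde u^h$ is within $Lh$ of the closed set $\mathbf U$, so $u\in\mathbf U_L$. Hence $\liminf J(\tilde u^h)=J(u)\ge J^*$. ///

Both of the following examples have $T=L=1$ and satisfy conditions (i)–(v) of [B1].

<u>Example 5.1</u> (without convexity). Take

$$\mathbf U=\{0,1,\tfrac12,\tfrac13,\dots\},\qquad x_0=0,\qquad f=0,\qquad F=(1-2t)u,\qquad F_0=0.$$

Admissible controls are constant, so $J^*=0$.

Let $w(t):=t\sqrt h/2$, and let $v_i$ be the largest element of $\mathbf U$ not exceeding $w(t_i)$. Since $1/\lceil1/r\rceil\ge r/(1+r)\ge r-r^2$ for $r>0$, we have $0\le w(t_i)-v_i\le h/4$. Hence $|v_{i+1}-v_i|\le h^{3/2}/2+h/4\le h$, so $v\in\mathbf D_h$. Also $J^h(v)\le J^h(Sw)+h/4$. Theorem 3.1, applied with the control set $[0,1]$, now gives

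$$J(\tilde u^h)\le J^h(v)+Ch\le J(w)+(2C+\tfrac14)h=-\frac{\sqrt h}{12}+(2C+\tfrac14)h .$$

Thus $J(\tilde u^h)-J^*$ is not $O(h)$. ///

<u>Example 5.2</u> (with $x_0$ merely continuous). The Weierstrass-type function

$$g(t):=\sum_{j\ge1}2^{-j/2}\cos(2^{j+1}\pi t)$$

is continuous, with $|g|<3$ and $\int_0^1g=0$. Let $\mathbf U=[-3,3]$, and let $p$ be the nearest-point projection of $\mathbb R$ onto $\mathbf U$. For states $x=(a,b)\in\mathbb R^2$, take

$$x_0=(g,0),\qquad f=(0,\ p(a)-u),\qquad F=0,\qquad F_0=|b|.$$

Then $J(u)=|\int_0^1u|$, so $J^*=0$. On the other hand, $J^h(v)=|R-h\sum_i v_i|$, where $R:=h\sum_{i<N}g(t_i)$. The constant sequence with value $R$ is admissible and has cost zero, so every minimizer satisfies $h\sum_i v_i^*=R$.

For $N=2^k$ with $k\ge1$, the terms of $g$ with $j<k$ sum to zero over the nodes, and so $R=\sum_{j\ge k}2^{-j/2}\ge\sqrt h$. Since $|\int_0^1\tilde u^h-h\sum_i v_i^*|\le h$, we conclude that $J(\tilde u^h)-J^*\ge\sqrt h-h$ for these $N$. ///
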